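\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\mean}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergence of discontinuous Galerkin seismograms and of their discretely exact derivatives for interior point sources and receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
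When the source and the receiver of a wave are Dirac distributions, neither the state nor the adjoint has finite energy, and the usual error analysis of the discontinuous Galerkin (dG) method does not apply. We prove that the seismograms of the semidiscrete upwind dG method of degree $N\ge1$ nevertheless converge on unstructured meshes in dimensions $d=2,3$. So do their discretely exact derivatives of every order with respect to the material. The result holds for symmetric hyperbolic systems of constant rank, which include acoustics, elastodynamics and Maxwell's equations. It assumes a smooth wavelet, exact quadrature on affine elements, and distinct interior source and receiver points near which the mesh is quasi-uniform and the material and its perturbations are smooth. Up to the error that the method makes for smooth data, the order is at least $N+1/2$ in mean square over the two positions. For acoustic pressure sources and receivers on simplices it is $N+1$ at every position. In this acoustic case, on a periodic domain with smooth density, we also prove convergence uniformly over all measurable wave speeds between two positive bounds. Finally, we show that the face terms of the discretely exact acoustic gradient do not vanish under refinement. Dropping them leaves an explicit error of order one at the source, which has no limit for almost every source position unless a certain moment of the data residual is zero.
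\end{abstract}

\noindent\textbf{Keywords:} Discontinuous Galerkin $\cdot$ Point sources $\cdot$ Discrete adjoints $\cdot$ Interior estimates $\cdot$ Full waveform inversion

\section{Introduction}

Waveform inversion adjusts a material model until computed seismograms match recorded ones. The source is commonly a point force, a moment tensor or a point injection of volume, and a seismogram is the value of the wave field at another point. In the discontinuous Galerkin (dG) method both are implemented by evaluating basis functions at a point; see, e.g., \cite{KMD}.

Wilcox, Stadler, Bui-Thanh and Ghattas \cite{WSBG} derived the exact gradients of dG-discretized cost functionals for acoustic, elastic and electromagnetic waves, and noted that seismogram misfits fit their framework. Their gradients contain integrals over element faces, which they expect to be as small as the discretization error. A discretely exact gradient agrees with the discrete cost by construction. Whether it approximates the gradient of the continuous problem is a separate question, and for point data it is not even clear that the discrete cost converges. The field of a moment tensor grows like $r^{-d}$ near the source, so no mesh resolves it, and a hyperbolic scheme could carry the large local error to the receiver. In this paper we show that upwind dG schemes do not, and we determine what happens to the face terms at an acoustic point source.

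\emph{Related work:} Yang and Shu \cite{YS} proved negative-norm estimates for dG approximations of one-dimensional hyperbolic equations with Dirac data, and Field et al.\ \cite{FGKM} treat derivatives of Dirac sources in one dimension. For centered finite differences, Petersson et al.\ \cite{POSB} showed that a discrete Dirac distribution needs smoothness conditions in addition to moment conditions, since it otherwise emits spurious waves. Adjoint dG solvers for elastic and poroelastic waves are developed in \cite{DEL}, and a finite element discretization of acoustic waveform inversion is analyzed in a finite-energy setting in \cite{AY}. We are not aware of a convergence proof for dG seismograms, or for their derivatives, with a point source and a point receiver on unstructured meshes in more than one dimension.

Several of our tools come from elliptic problems. We follow the pattern of the interior estimates of Nitsche, Schatz and Wahlbin \cite{NS,SW}, and we use weighted norms of regularized Green's functions as in \cite{RS}. Pointwise estimates for elliptic dG methods are given in \cite{Guz,CMZ}. The orders $N+1/2$, $N+1$ and $2N+1$ are familiar for smooth solutions \cite{JP,CCPS,CLSS}. Section~\ref{sec:ac} relies on the projection of Cockburn, Gopalakrishnan and Sayas \cite{CGS}. The spatial operators considered here are not elliptic, since they have infinite-dimensional kernels. We control these kernels with the constant rank estimate and the cancellation that underlie compensated compactness \cite{Mur}.

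\emph{Contributions:} Theorem~\ref{thm:main} proves convergence of seismograms and of all their material derivatives, with rates, for every system of constant rank and every source and receiver component. Its main step is Proposition~\ref{prop:local}: after a Laplace transform in time, every local solution of the scheme is, up to any power of the mesh size, the dG approximation of a smooth local solution of the differential equation. This requires no knowledge of the discrete kernel. For acoustic pressure data on simplices, Theorem~\ref{thm:opt} gives the optimal order at every position. Theorem~\ref{thm:rough} removes all smoothness of the wave speed on periodic domains. Theorem~\ref{thm:face} computes the nonvanishing error that results if the face terms of \cite{WSBG} are dropped.

\emph{Limitations:} Time is continuous, integrals are exact and elements are affine. The wavelet is smooth, and the constants depend on it. Sources and receivers on the boundary and fluid--solid coupling are not treated. The rates in Theorems~\ref{thm:main} and~\ref{thm:opt} hold up to the error for smooth sources and receivers, which can dominate if the domain has corners or the material is rough. We do not claim that the rates in \eqref{eq:main2} and in Theorem~\ref{thm:rough} are sharp.

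\emph{Organization:} Section~\ref{sec:setting} describes the problem and states the general theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:ac} contains the three results for the acoustic wave equation, and Section~\ref{sec:concl} the conclusions.

\section{Linear hyperbolic systems with point data}\label{sec:setting}

\subsection{Problem formulation}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a periodic box or a bounded Lipschitz polyhedron. Let $X,Y\Subset\Omega$ be open balls with disjoint closures, and fix smaller balls $X_0\Subset X$ and $Y_0\Subset Y$. For a source position $x\in X_0$, a receiver position $y\in Y_0$, real vectors $b,b'$ and a wavelet $g\in C_c^\infty(0,\infty)$, we consider
\begin{equation}\label{eq:state}
W\partial_tq+Aq=g(t)\,b\,\delta_x\ \text{ in }\Omega,\qquad Mq=0\ \text{ on }\partial\Omega,\qquad q(0)=0,
\end{equation}
and the seismogram $S(t)=b'\cdot q(y,t)$. Here $A=\sum_iA_i\partial_i$, and we write $A(\xi)=\sum_i\xi_iA_i$. The material matrix $W$ depends on a parameter $\theta$ in a closed finite-dimensional ball $\Theta$. For example, a wave speed $c+\theta\tilde c$ gives derivatives in the direction $\tilde c$. We assume the following.

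\begin{itemize}
\item[(A1)] The matrices $A_i$ are constant, real and symmetric, and the rank of $A(\xi)$ is the same for all $\xi\ne0$.
\item[(A2)] The real matrix function $M$ is bounded, independent of $\theta$, and satisfies $M+M^\top+A(n)\ge0$, where $n$ is the outer normal. The closure $\bar A$ of $A$ on $\{q\in C^\infty(\bar\Omega):Mq=0\}$ is maximal accretive in $L^2(\Omega)$.
\item[(A3)] The symmetric matrix $W(\theta)$ is real and uniformly positive definite for $\theta\in\Theta$. On a complex neighborhood of $\Theta$ it is holomorphic and bounded with values in $L^\infty(\Omega)$, and also with values in $C^m$ of a fixed neighborhood of $\bar X\cup\bar Y$, for every $m$.
\end{itemize}

Assumption (A2) expresses well-posedness and is automatic on a periodic box. Away from the two balls the material need only be measurable. Given $T>0$ and data $S^{\rm obs}\in L^2(0,T)$, the cost functional is
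\[
\cJ(\theta)=\frac12\int_0^T(S-S^{\rm obs})^2\,dt .
\]
The convergence rate depends on whether $b$ and $b'$ lie in the subspace $\mathcal E=\bigcap_{\xi\ne0}\ran A(\xi)$.

\begin{remark}
For acoustics, $A(p,u)=(\nabla\cdot u,\nabla p)$ has rank $2$, and $\mathcal E$ contains the pressure direction. For elastodynamics with velocity $v$ and symmetric stress $\sigma$, the operator $A(v,\sigma)=-(\nabla\cdot\sigma,\operatorname{sym}\nabla v)$ has rank $2d$, and $W$ consists of the density and the compliance tensor. Point forces and velocity receivers belong to $\mathcal E$, while moment tensors do not. Maxwell's equations in three dimensions have rank $4$. Assumption (A2) holds for a free surface, a rigid wall and a perfect conductor, by the usual density theorems.
\end{remark}

\subsection{Discontinuous Galerkin discretization}

\begin{itemize}
\item[(A4)] The meshes consist of uniformly shape-regular simplices or parallelepipeds $K$ of diameter at most $h$. Elements that meet $X\cup Y$ have diameter at least $c_0h$. Hanging nodes are allowed. The space $Q^h$ consists of the functions whose components lie in $\PP_N$ on simplices and in $\mathbb Q_N$ on parallelepipeds, with $N\ge1$.
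\end{itemize}

Let $\cF$ be the union of the interior faces. On $\cF$ we set $\mean q=(q^-+q^+)/2$ and $\jump q=A(n^-)q^-+A(n^+)q^+$. All pairings $(\cdot,\cdot)$ are bilinear, also for complex functions. The dG form, in its strong and its weak version, is
\begin{align}
a_h(q,w)&=\sum_K(Aq,w)_K-(\jump q,\mean w)_\cF+(D\jump q,\jump w)_\cF+(Mq,w)_{\partial\Omega}\label{eq:strong}\\
&=-\sum_K(q,Aw)_K+(\mean q,\jump w)_\cF+(D\jump q,\jump w)_\cF+((M+A(n))q,w)_{\partial\Omega}.\label{eq:weak}
\end{align}

\begin{itemize}
\item[(A5)] The matrix function $D(\theta)$ on $\cF$ is holomorphic and bounded on a complex neighborhood of $\Theta$, uniformly in $h$. For $\theta\in\Theta$ it is real and $Dz\cdot z\ge c_0|z|^2$ for real $z$.
\end{itemize}

The upwind flux satisfies (A5). To see this, let $W^\pm$ be the material values used on the two sides of a face, for instance element means, and let $n=n^-$. The Riemann solver writes $\jump q=A(n)(\alpha^-+\alpha^+)$, with $\alpha^-$ in the negative spectral subspace of $(W^-)^{-1}A(n)$ and $\alpha^+$ in the positive one of $(W^+)^{-1}A(n)$. Its flux corresponds to $D\jump q=(\alpha^+-\alpha^-)/2$, so that
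\[
2D\jump q\cdot\jump q=A(n)\alpha^+\cdot\alpha^+-A(n)\alpha^-\cdot\alpha^-\ge c\,|\jump q|^2 .
\]
Only the bilinear form of $D$ on $\ran A(n)$ matters, and we extend it by the identity on $\ker A(n)$. The spectral subspaces depend holomorphically on $W^\pm$, because the nonzero eigenvalues stay away from zero.

The scheme is: find $q_h(t)\in Q^h$ with $q_h(0)=0$ and
\[
(W\partial_tq_h,w)+a_h(q_h,w)=g(t)\,b\cdot w(x)\qquad\text{for all }w\in Q^h .
\]
We set $S_h(t)=b'\cdot q_h(y,t)$ and define $\cJ_h$ by replacing $S$ with $S_h$. A point on a face is assigned to any one element that contains it. The derivatives $\partial_\theta^\alpha S_h$ and $\partial_\theta^\alpha\cJ_h$ are the discretely exact ones, so they include the derivatives of the flux.

\subsection{Transfer functions}

We use the Laplace transform in time. Let
\[
L=sW+A,\qquad B(q,w)=s(Wq,w)+a_h(q,w),\qquad \en q_U^2=\|q\|_{L^2(U)}^2+\|\jump q\|_{L^2(\cF\cap U)}^2,
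\]
and omit the subscript if $U=\Omega$. We call $(s,\theta)$ \emph{admissible} if $\re s\ge1$ and the complex parameter $\theta$ lies within distance $\theta_1/|s|$ of $\Theta$. For a small fixed $\theta_1>0$, assumptions (A2), (A3), (A5) and the average of \eqref{eq:strong} and \eqref{eq:weak} give, for admissible pairs,
\begin{equation}\label{eq:coerc}
\re(sWz\cdot\bar z)\ge c|z|^2,\qquad \re B(q,\bar q)\ge c\en q^2 .
\end{equation}
Hence $R=(sW+\bar A)^{-1}$ is uniformly bounded on $L^2$. We define $R_hF\in Q^h$ by $B(R_hF,w)=(F,w)$ for all $w\in Q^h$. Then $\en{R_hF}\le C\|F\|$, where $\|\cdot\|$ is the $L^2$ norm. We write $\|\cdot\|_m$ and $\|\cdot\|_{m,U}$ for the norms of $H^m(\R^d)$ and $H^m(U)$.

Let $\delta_h$ be the polynomial on the element of $x$ that represents evaluation at $x$, extended by zero, and let $G_h=R_h(b\delta_h)$. Let $G$ be the solution of $LG=b\delta_x$ that is the sum of a distribution with compact support in $X$ and a function in the domain of $\bar A$. Section~\ref{sec:cont} shows that $G$ exists, is unique, is smooth in $Y$, and grows polynomially in $s$. With $\cG=b'\cdot G(y)$ and $\cG_h=b'\cdot G_h(y)$ we have
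\begin{equation}\label{eq:brom}
S(t)=\frac1{2\pi i}\int_{\re s=1}e^{st}\hat g(s)\,\cG\,ds,\qquad S_h(t)=\frac1{2\pi i}\int_{\re s=1}e^{st}\hat g(s)\,\cG_h\,ds .
\end{equation}

The error for smooth sources and receivers is measured as follows. Fix an integer $m_0\ge1$, and let $\varepsilon_h$ be the smallest number such that
\[
|((R_h-R)f,f')|\le\varepsilon_h\,|s|^{m_0}\|f\|_{m_0}\|f'\|_{m_0}
\]
for all $f\in C_c^\infty(X)$, all $f'\in C_c^\infty(Y)$ and all admissible $(s,\theta)$.

\subsection{Convergence of seismograms and derivatives}

Let $\ell_h=|\log h|^{1/2}$ if $d=2$ and $\ell_h=1$ if $d=3$. For a multi-index $\alpha$, put
\[
e_h^\alpha(x,y)=\max_{0\le t\le T}|\partial_\theta^\alpha(S_h-S)(t)|,\qquad
\nu=\begin{cases}N+1&\text{if }b,b'\in\mathcal E,\\ N+\frac12&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A5). For every $\alpha$ there is a constant $C$ such that, for all small $h$ and all $\theta\in\Theta$,
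\begin{align}
\|e_h^\alpha\|_{L^2(X_0\times Y_0)}&\le C\,(h^\nu+\varepsilon_h),\label{eq:main1}\\
\sup_{X_0\times Y_0}e_h^\alpha&\le C\,(\ell_h^2\,h^{\nu-(d-1)/2}+\varepsilon_h).\label{eq:main2}
\end{align}
Moreover, $\varepsilon_h\to0$, so both errors tend to zero. If $\Omega$ is periodic, the smoothness in (A3) holds on all of $\Omega$, and $m_0$ is large enough, then $\varepsilon_h\le Ch^{2N+1}$.
\end{theorem}

\begin{remark}\label{rem:cost}
By the product rule, the same bounds hold for $\partial_\theta^\alpha(\cJ_h-\cJ)$. In particular, $\cJ_h\to\cJ$ in $C^2(\Theta)$. Near an interior minimizer $\theta^*$ of $\cJ$ with positive definite Hessian, $\cJ_h$ is therefore uniformly convex for small $h$. It has a local minimizer within $C|\nabla\cJ_h(\theta^*)|$ of $\theta^*$, and this distance obeys the bound \eqref{eq:main2}.
\end{remark}

\section{Local analysis of the scheme}\label{sec:proof}

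We write $a\lesssim b$ if $a\le C|s|^kb$ for all admissible $(s,\theta)$ and all $h\le h_0$. The numbers $C$, $k$ and $h_0$ may depend on Sobolev indices, balls and cutoff functions, but not on $h,s,\theta,x,y$. They depend on $D$ only through its bound and the constant in \eqref{eq:coerc}. Powers of $|s|$ are harmless because $\hat g$ decays faster than any power.

By \eqref{eq:weak}, the transposed form $B(w,q)$ is again a form of the same type, with $A$ replaced by $-A$ and $D$ by $D^\top$. This is the observation of \cite{WSBG} that the discrete adjoint is a dG scheme. Every statement below thus also holds for the transposed operators, marked by $\top$, and with $Y$ in place of $X$. We fix balls $X_0\Subset X_1\Subset\dots\Subset X_4\Subset X$, and likewise for $Y$.

\subsection{Infinite-dimensional estimates}\label{sec:cont}

Blending with the identity matrix, we extend $W$ from $X$ to a smooth matrix on $\R^d$ that is constant outside a compact set and satisfies \eqref{eq:coerc}. Let $E$ be the inverse of the resulting operator $L$ on $\R^d$. Let $\cN$ be the Fourier multiplier given by the orthogonal projection onto $\ker A(\xi)$. By (A1), $|A(\xi)z|\ge c|\xi||z|$ for $z\in\ran A(\xi)$. Therefore
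\[
\cT=(1+A)^{-1}(1-\cN)\quad\text{is bounded from $H^m$ to $H^{m+1}$ for all }m\in\R .
\]

\begin{lemma}\label{lem:cont}
For $m\in\R$ and $\chi\in C_c^\infty(\R^d)$,
\begin{gather}
\|EF\|_m\lesssim\|F\|_m,\qquad \|EF\|_{m+1}\lesssim\|\cN F\|_{m+1}+\|F\|_m,\label{eq:E}\\
\|\cN(A(\nabla\chi)v)\|_{m+1}\le C\|(1+A)v\|_m .\label{eq:cc}
\end{gather}
If $L\psi=0$ in a ball $U$ and $U'\Subset U$, then $\|\psi\|_{m',U'}\lesssim\|\psi\|_{m,U}$ for every $m'$.
\end{lemma}

\begin{proof}
Since $A$ is skew-adjoint, $E$ is bounded on $L^2$. Difference quotients give $\partial_jE=E\partial_j-sE(\partial_jW)E$. Induction, duality and interpolation then prove the first bound. The second follows from
\[
EF=E\cN F+\cT F+E(1-sW)\cT F .
\]
Next, $A(\nabla\chi)=A\chi-\chi A$ and $\cN A=A\cN=0$, so $\cN A(\nabla\chi)\cN=0$. Thus $\cN A(\nabla\chi)v=\cN A(\nabla\chi)\cT(1+A)v$, which gives \eqref{eq:cc}.

For the last claim take $\chi,\chi_1\in C_c^\infty(U)$ with $\chi_1=1$ on the support of $\chi$, and let $v=\chi_1\psi$. Then $\|v\|_m+\|(1+A)v\|_m\lesssim\|\psi\|_{m,U}$ and $\chi\psi=E(A(\nabla\chi)v)$. By \eqref{eq:E} and \eqref{eq:cc}, $\|\chi\psi\|_{m+1}\lesssim\|\psi\|_{m,U}$. We repeat this on nested balls.
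\end{proof}

Fix $\chi_0\in C_c^\infty(X_1)$ with $\chi_0=1$ near $\bar X_0$, and define
\[
\gamma=\chi_0E(b\delta_x),\qquad f=b\delta_x-L\gamma=-A(\nabla\chi_0)E(b\delta_x).
\]
By Lemma~\ref{lem:cont}, $f\in C_c^\infty(X_1)$ and $\|f\|_m\lesssim1$ for all $m$. Testing $b\delta_x=L\gamma+f$ gives the mean value property
\begin{equation}\label{eq:mvp}
b\cdot\psi(x)=(f,\psi)\qquad\text{if }L^\top\psi=0\text{ in }X_1 .
\end{equation}
Define $f'\in C_c^\infty(Y_1)$ in the same way from $b'$, $y$ and $L^\top$.

The Green's function is $G=\gamma+Rf$. It is unique: the difference of two solutions is smooth in $X$ by Lemma~\ref{lem:cont}, so it lies in the domain of $\bar A$ by mollification and vanishes. Since $L(Rf)=0$ in $Y$, the mean value property at $y$ gives
\begin{equation}\label{eq:G}
\cG=(Rf,f').
\end{equation}
In particular, $\cG$ is holomorphic in $(s,\theta)$ and $|\cG|\lesssim1$.

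\subsection{Errors for smooth data}

Let $P$ be the $L^2$ projection onto $Q^h$. Suppose that $\zeta$ is elementwise in $H^1$, is orthogonal to $Q^h$, and vanishes near $\partial\Omega$. Elementwise derivatives of $w\in Q^h$ lie in $Q^h$, so \eqref{eq:strong} and \eqref{eq:weak} give
\begin{equation}\label{eq:orth}
|B(\zeta,w)|+|B(w,\zeta)|\lesssim\int_\Omega|\zeta||w|+\sum_K\int_{\partial K\cap\cF}|\zeta_{|K}|\,|\jump w| .
\end{equation}
This is at most $C\|\zeta\|_*\en w$, where $\|\zeta\|_*^2=\|\zeta\|^2+\sum_K\|\zeta\|_{L^2(\partial K)}^2$. We use the standard local estimates
\begin{equation}\label{eq:approx}
\|\psi-P\psi\|_*\le Ch^{k-1/2}\|\psi\|_k\quad(1\le k\le N+1),\qquad \|(1-P)(\chi w)\|_*\le Ch^{1/2}\|w\| .
\end{equation}
The second holds for $w\in Q^h$ and smooth scalar $\chi$, as one sees by subtracting a constant from $\chi$ on each element.

For $\psi\in H^1$ with compact support in $X$, let $Z\psi=R_hL\psi$ be its dG approximation. Then $B(\psi-Z\psi,w)=0$ for $w\in Q^h$. By \eqref{eq:coerc}, \eqref{eq:orth} and \eqref{eq:approx},
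\begin{equation}\label{eq:Z}
\en{\psi-Z\psi}\lesssim h^{k-1/2}\|\psi\|_k,\qquad 1\le k\le N+1 .
\end{equation}

\begin{lemma}\label{lem:eps}
The statements on $\varepsilon_h$ in Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
Let $\psi\in C^\infty(\bar\Omega)$ with $M\psi=0$. The proof of \eqref{eq:Z} applies with one additional boundary term, which is at most $Ch^N\|w\|$ by the inverse trace inequality. Hence $R_hL\psi\to\psi$. By (A2) the functions $L\psi$ are dense in $L^2$, so $R_h\to R$ strongly for each admissible pair. The convergence is uniform on the unit ball of $H^{m_0}_0(X)$, which is compact in $L^2$. It is also uniform on bounded sets of admissible pairs, since there $R$ and $R_h$ are Lipschitz in $(s,\theta)$, uniformly in $h$, by \eqref{eq:coerc}. Pairs with large $|s|$ contribute at most $C|s|^{-m_0}$ to $\varepsilon_h$. Thus $\varepsilon_h\to0$.

In the smooth periodic case, $R$ and $R^\top$ satisfy \eqref{eq:E} by the same proof. For smooth $f,f'$ let $q=Rf$ and $q'=R^\top f'$. Then
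\[
(q-R_hf,f')=B(q-R_hf,q')=B(q-Pq,q'-Pq')+B(Pq-R_hf,q'-Pq').
\]
Both terms are $\lesssim h^{2N+1}\|f\|_{N+1}\|f'\|_{N+1}$. For the first this follows from polynomial approximation, and for the second from \eqref{eq:orth}--\eqref{eq:Z}, which need no support condition on a periodic box.
\end{proof}

\subsection{Local solutions of the scheme}

For $\phi,F\in Q^h$ we say that $L_h\phi=F$ in a ball $U\subset X$ if $B(\phi,w)=(F,w)$ for all $w\in Q^h$ supported in $U$. Let $U'\Subset U$ and $\psi\in H_0^1(U')$. By \eqref{eq:weak}, the distribution $L\phi$ acts on $\psi$ as $B(\phi,\psi)$. So $L\phi-F$ acts as $B(\phi,\psi-P\psi)$, and
\begin{equation}\label{eq:res}
\|L\phi-F\|_{-1,U'}\lesssim h^{1/2}\en\phi_U .
\end{equation}

\begin{lemma}\label{lem:smooth}
If $F\in L^2$ is supported in a ball $U'\Subset X$, then
\[
\en{R_hF}\lesssim\|\cN F\|+\|F\|_{-1}+h^{1/2}\|F\| .
\]
\end{lemma}

\begin{proof}
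Take $\chi\in C_c^\infty(X)$ with $\chi=1$ on $U'$, and let $v=\chi\cT F$. Then $\|v\|\le C\|F\|_{-1}$, $\|v\|_1\le C\|F\|$, and
\[
F-Lv=\chi\cN F+(1-sW)v-A(\nabla\chi)\cT F .
\]
Now write $R_hF=Zv+R_h(F-Lv)$ and apply \eqref{eq:Z} with $k=1$.
\end{proof}

\begin{lemma}\label{lem:comm}
Let $L_h\phi=F$ in $U$, let $U'\Subset U$, and let $\chi\in C_c^\infty(U')$. Then
\[
\en{\chi\phi}\lesssim\|\chi F\|+\|F\|_{-1,U'}+\|\phi\|_{-1,U'}+h^{1/2}\en\phi_U .
\]
\end{lemma}

\begin{proof}
From \eqref{eq:strong}, $B(\chi\phi,w)=B(\phi,\chi w)+(A(\nabla\chi)\phi,w)$. Hence, for $w\in Q^h$,
\[
B(P(\chi\phi),w)=(A(\nabla\chi)\phi+\chi F,w)+B(\phi,(1-P)(\chi w))-B((1-P)(\chi\phi),w).
\]
By \eqref{eq:orth} and \eqref{eq:approx}, the last two terms are $\lesssim h^{1/2}\en\phi_U\en w$. Coercivity and \eqref{eq:approx} yield
\[
\en{\chi\phi}\lesssim\en{R_h(A(\nabla\chi)\phi)}+\|\chi F\|+h^{1/2}\en\phi_U .
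\]
We apply Lemma~\ref{lem:smooth} to the first term, after which only $\|\cN(A(\nabla\chi)\phi)\|$ remains to be bounded. Take $\chi_1\in C_c^\infty(U')$ equal to one on the support of $\chi$. By \eqref{eq:cc} with $m=-1$,
\[
\|\cN(A(\nabla\chi)\phi)\|\le C\|(1+A)(\chi_1\phi)\|_{-1}\lesssim\|L\phi\|_{-1,U'}+\|\phi\|_{-1,U'} ,
\]
and \eqref{eq:res} completes the proof.
\end{proof}

\begin{proposition}\label{prop:local}
Let $U'\Subset U\subset X$ be balls, and let $m\ge N+1$ and $j\ge N+1$ be integers. If $L_h\phi=0$ in $U$, there is $\psi\in C_c^\infty(U)$ such that
\[
L\psi=0\ \text{ in }U',\qquad\|\psi\|_m\lesssim\en\phi_U,\qquad\en{\phi-Z\psi}_{U'}\lesssim h^j\en\phi_U .
\]
In particular,
\begin{equation}\label{eq:local}
\|\phi-\psi\|_{L^2(U')}+\|\jump\phi\|_{L^2(\cF\cap U')}\lesssim h^{N+1/2}\en\phi_U .
\end{equation}
\end{proposition}

\begin{proof}
We first gain a factor $h^{1/2}$. Normalize $\en\phi_U=1$, and choose balls $U'\Subset U_1\Subset U_2\Subset U_3\Subset U$. Let $\chi_3\in C_c^\infty(U)$ equal one on $U_3$, and let $\chi_2\in C_c^\infty(U_3)$ equal one on $U_2$. Put
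\[
v=E(\chi_3L\phi),\qquad\psi=\chi_2(\phi-v),\qquad\phi_1=\phi-Z\psi .
\]
By \eqref{eq:res} and \eqref{eq:E}, $\|v\|_{-1}\lesssim h^{1/2}$. Since $L(\phi-v)=0$ in $U_3$, Lemma~\ref{lem:cont} shows that $\psi$ is smooth with $\|\psi\|_m\lesssim1$. Moreover, $L\psi=0$ in $U_2$, and therefore $L_h\phi_1=0$ in $U_2$.

On $U_2$ we have $\phi_1=v+(\psi-Z\psi)$. By \eqref{eq:Z}, $\|\phi_1\|_{-1,U_1}\lesssim h^{1/2}$ and $\en{\phi_1}_{U_2}\lesssim1$. Lemma~\ref{lem:comm} now gives $\en{\phi_1}_{U'}\lesssim h^{1/2}$.

The remainder $\phi_1$ is again a local solution of the scheme. We may therefore apply this step $2j$ times along a chain of balls from $U$ to $U'$ and add the resulting functions $\psi$. Estimate \eqref{eq:local} follows from \eqref{eq:Z}.
\end{proof}

\subsection{Point values of smooth solutions}

The next two lemmas bound the quantity
\[
\eta(x)=h^{N+1}+\sup\big\{|b\cdot(\psi-Z^\top\psi)(x)|:\ \psi\in C_c^\infty(X_2),\ \|\psi\|_{N+3}\le1\big\}.
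\]
We define $\eta'(y)$ in the same way with $b'$, $Y_2$ and $Z$. Note that $H^{N+3}\subset C^{N+1}$.

\begin{lemma}\label{lem:ms}
If $\psi\in C_c^\infty(X_2)$ and $F$ is supported in $X_2$, then
\begin{equation}\label{eq:dual}
|(F,\psi-Z^\top\psi)|\lesssim h^{N+1}\big(\|\cN F\|_1+\|F\|\big)\|\psi\|_{N+1}.
\end{equation}
Moreover, $\|\eta\|_{L^2(X_0)}\lesssim h^\nu$.
\end{lemma}

\begin{proof}
Normalize the last two factors in \eqref{eq:dual} to one, and let $\phi=R_hF$. Then $(F,P\psi-Z^\top\psi)=B(\phi,P\psi-\psi)$. By \eqref{eq:orth},
\[
|(F,\psi-Z^\top\psi)|\lesssim h^{N+1}+h^{N+1/2}\|\jump\phi\|_{L^2(\cF\cap X_3)} .
\]
Let $v=\chi EF$, where $\chi\in C_c^\infty(X)$ equals one on $X_4$. By \eqref{eq:E}, $\|v\|_1\lesssim1$, so the jumps of $Zv$ are $\lesssim h^{1/2}$ in $L^2$. Since $L_h(\phi-Zv)=0$ in $X_4$, the same bound holds for the jumps of $\phi-Zv$ in $X_3$ by \eqref{eq:local}. This proves \eqref{eq:dual}.

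It follows that $\psi\mapsto b\cdot(\psi-Z^\top\psi)$ has norm $\lesssim h^\nu$ from $H_0^{N+1}(X_2)$ to $L^2(X_0)$. For $\nu=N+\frac12$ this is \eqref{eq:Z}. For $b\in\mathcal E$ it is \eqref{eq:dual} with $F$ a scalar function times $b$, because then $\cN F=0$. Finally, $\|\eta-h^{N+1}\|_{L^2(X_0)}$ is the Hilbert--Schmidt norm of the same map on $H_0^{N+3}(X_2)$. The embedding of that space into $H_0^{N+1}(X_2)$ is Hilbert--Schmidt, since $2>d/2$.
\end{proof}

Let $r(z)=|z-x|$. The function $\delta_h$ satisfies $\|\delta_h\|_{L^1}\le C$ and $\|\delta_h\|\le Ch^{-d/2}$. Splitting the Fourier integral at $|\xi|=1/h$ gives $\|\delta_h\|_{-1}\le C\ell_hh^{1-d/2}$.

\begin{lemma}\label{lem:weight}
If $F\in Q^h$ is supported in $X_2$, then
\begin{equation}\label{eq:weight}
\en{rR_hF}_{X_3}\lesssim\|(r+h)F\|+\|F\|_{-1}+h^{1/2}\en{R_hF}.
\end{equation}
Moreover, $\eta(x)\lesssim\ell_h^2h^{\nu-(d-1)/2}$ for all $x\in X_0$. In particular, $\eta\lesssim1$.
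\end{lemma}

\begin{proof}
Let $\phi=R_hF$. If $v\in L^2$ vanishes in $X_4$, then $(\phi,v)=(F,R_h^\top v)$, and $R_h^\top v$ solves the homogeneous transposed scheme in $X_4$. By \eqref{eq:local}, it differs in $L^2(X_3)$ by $\lesssim h\|v\|$ from a function whose $H^1$ norm is $\lesssim\|v\|$. Hence
\[
\|\phi\|_{L^2(\Omega\setminus X_4)}\lesssim\|F\|_{-1}+h\|F\| .
\]
For $\chi\in C_c^\infty(X)$ with $\chi=1$ on $X_4$ we have $\chi\phi=E(\chi L\phi+A(\nabla\chi)\phi)$. With \eqref{eq:E} and \eqref{eq:res} this gives
\[
\|\phi\|_{-1,X_4}\lesssim\|F\|_{-1}+h\|F\|+h^{1/2}\en\phi .
\]
Estimate \eqref{eq:weight} follows from Lemma~\ref{lem:comm}, applied to the multipliers $(z_i-x_i)\tilde\chi(z)$, where $\tilde\chi\in C_c^\infty(X_4)$ equals one on $X_3$.

Write $\nu=N+\frac12+\mu$. Then $\en{G_h}\lesssim h^{\mu-d/2}$, by stability if $\mu=0$ and by Lemma~\ref{lem:smooth} if $\mu=\frac12$. Thus \eqref{eq:weight} with $F=b\delta_h$ gives
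\[
\en{(r+h^{1/2})G_h}_{X_3}\lesssim\ell_hh^{\mu+(1-d)/2}.
\]
The $L^2$ norm of $(r+h^{1/2})^{-1}$ is at most $C\ell_h$ on $X_3$ and at most $C\ell_hh^{-1/2}$ on $\cF\cap X_3$. Therefore
\[
\|G_h\|_{L^1(X_3)}+\|\jump{G_h}\|_{L^1(\cF\cap X_3)}\lesssim\ell_h^2h^{\mu-d/2}.
\]
Now $b\cdot(P\psi-Z^\top\psi)(x)=B(G_h,P\psi-\psi)$ and $\|\psi-P\psi\|_{L^\infty}\le Ch^{N+1}\|\psi\|_{N+3}$. The bound on $\eta$ follows from \eqref{eq:orth}. Its exponent is positive because $N\ge1$ and $d\le3$.
\end{proof}

\subsection{Replacing the Dirac distributions}

\begin{proposition}\label{prop:red}
We have $\en{G_h}_{\Omega\setminus X_2}\lesssim1$ and
\begin{equation}\label{eq:red}
|\cG_h-\cG|\lesssim\varepsilon_h+\eta(x)+\eta'(y).
\end{equation}
\end{proposition}

\begin{proof}
We first prove a discrete mean value property:
\begin{equation}\label{eq:dmvp}
|b\cdot\phi(x)-(f,\phi)|\lesssim\eta(x)\en\phi_{X_2}\qquad\text{if }L_h^\top\phi=0\text{ in }X_2 .
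\end{equation}
Apply Proposition~\ref{prop:local} with $U=X_2$, $U'=X_1$ and $m=j=N+3$, and write
\[
\phi=\psi+(Z^\top\psi-\psi)+(\phi-Z^\top\psi).
\]
The first term contributes zero by \eqref{eq:mvp}. The second is bounded by the definition of $\eta$ and by \eqref{eq:dual} with $F=f$. The third contributes $\lesssim h^{N+3-d/2}\en\phi_{X_2}$ by the inverse inequality. This proves \eqref{eq:dmvp}.

Next, define $\phi\in Q^h$ by
\[
B(w,\phi)=(w,\bar G_h)_{\Omega\setminus X_2}+(\jump w,\jump{\bar G_h})_{\cF\setminus X_2}\qquad\text{for all }w\in Q^h .
\]
Then $\en\phi\le C\en{G_h}_{\Omega\setminus X_2}$ and $L_h^\top\phi=0$ in $X_2$. Taking $w=G_h$ and using \eqref{eq:dmvp} gives $\en{G_h}^2_{\Omega\setminus X_2}=b\cdot\phi(x)\lesssim\en\phi$. This is the first claim.

Finally, apply the analogue of \eqref{eq:dmvp} at $y$ to $G_h$, and \eqref{eq:dmvp} itself to $R_h^\top f'$. Since $(G_h,f')=b\cdot(R_h^\top f')(x)$, we obtain
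\[
|\cG_h-(G_h,f')|\lesssim\eta'(y),\qquad|(G_h,f')-(R_hf,f')|\lesssim\eta(x).
\]
By \eqref{eq:G}, $|(R_hf,f')-\cG|\lesssim\varepsilon_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:red} and Lemmas~\ref{lem:ms} and~\ref{lem:weight}, the difference $\cG_h-\cG$ satisfies the bounds \eqref{eq:main1} and \eqref{eq:main2} up to a power of $|s|$, for all admissible pairs. It is holomorphic in $\theta$. Cauchy's formula on polydiscs of radius proportional to $1/|s|$ gives the same bounds for $\partial_\theta^\alpha(\cG_h-\cG)$ on $\Theta$, with a further factor $|s|^{|\alpha|}$. We insert these bounds into \eqref{eq:brom}, using Minkowski's inequality for the $L^2$ norm. The claims on $\varepsilon_h$ are Lemma~\ref{lem:eps}.
\end{proof}

\begin{remark}
The last step uses discrete exactness. It transfers convergence from the seismogram to its derivatives, and it does not apply to a gradient formula that is not the derivative of the discrete seismogram.
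\end{remark}

\section{The acoustic wave equation}\label{sec:ac}

In this section $q=(p,u)$, $Aq=(\nabla\cdot u,\nabla p)$ and $W=\diag(\kappa,\rho I)$, where $\rho$ is the density, $c$ is the wave speed and $\kappa=1/(\rho c^2)$. Subscripts $p$ and $u$ denote the two components of other fields. We consider pressure sources and receivers, $b=b'=(1,0)$, on conforming simplicial meshes that satisfy (A4).

We use the upwind flux with the impedance $1/\tau_K$ equal to the mean of $\rho c$ over $K$. Its face states are
\[
p^\dagger=\frac{(u\cdot n+\tau p)^-+(u\cdot n+\tau p)^+}{\tau^-+\tau^+},\qquad u^\dagger\cdot n=u\cdot n+\tau_K(p-p^\dagger)\quad\text{on }\partial K .
\]
For elementwise constant materials this is the acoustic case of the flux in \cite{WSBG}, written for the pressure. If $v$ vanishes near $\partial\Omega$, the strong form reads
\begin{equation}\label{eq:acform}
a_h(q,v)=\sum_K\Big((Aq,v)_K+\int_{\partial K}(p-p^\dagger)(\tau_Kv_p-v_u\cdot n)\Big).
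\end{equation}

\subsection{Optimal order at every position}

\begin{theorem}\label{thm:opt}
In the acoustic setting above, assume (A2) and (A3). Then, for every $\alpha$, all small $h$ and all $\theta\in\Theta$,
\[
\sup_{X_0\times Y_0}e_h^\alpha\le C\,(h^{N+1}+\varepsilon_h).
\]
\end{theorem}

We use the following fact from \cite{CGS}. For a simplex $K$ and $\tau>0$, there is a unique $v\in\PP_N(K)^{1+d}$ with prescribed moments against $\PP_{N-1}(K)^{1+d}$ and prescribed traces $v_u\cdot n+\tau v_p$ of degree $N$ on the $d+1$ faces. Rescaling $v_p$ extends this to every complex $\tau\ne0$. By scaling and compactness, the associated bounds are uniform over shape-regular simplices when $|\tau|$ and $1/|\tau|$ are bounded.

Let $\Pi q\in Q^h$ have the same element moments as $q$ and the same face moments of $u\cdot n+\tau_Kp$. Define $\Pi'$ likewise with $-\tau_K$. Both projections reproduce $\PP_N$, so their errors on $K$ are at most $Ch\|\nabla q\|_{L^2(K)}$ in $L^2$ and $Ch^{N+1}\|q\|_{C^{N+1}}$ in $L^\infty$.

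The face states are combinations of the two traces of $u\cdot n+\tau p$ with constant coefficients. Hence the weak form gives $a_h(q-\Pi q,w)=0$, and \eqref{eq:acform} gives $a_h(w,q-\Pi'q)=0$, for $w\in Q^h$ and $q\in H^1$ vanishing near $\partial\Omega$. In particular,
\begin{equation}\label{eq:ZPi}
Zq=\Pi q+R_h\big(sW(q-\Pi q)\big).
\end{equation}

\begin{lemma}\label{lem:L1}
For every $r_0>0$ we have $\|G_h\|_{L^1(X_3\cap\{r<r_0\})}\lesssim r_0^{1/2}$, uniformly in $r_0$.
\end{lemma}

\begin{proof}
Let $v=E(b\delta_h)$, $\gamma_h=\chi_0v$, $f_h=b\delta_h-L\gamma_h$ and $\zeta=\gamma_h-\Pi\gamma_h$. By \eqref{eq:ZPi},
\begin{equation}\label{eq:split}
G_h=\gamma_h-\zeta+R_h(sW\zeta)+R_hf_h .
\end{equation}
Lemma~\ref{lem:cont} gives $\|f_h\|_1\lesssim1$, and $\|v\|_{m+1}\lesssim\|\delta_h\|_m$ for $m\le0$. Since $\nabla v_p=-s\rho v_u$, we also have $\|v_p\|_{m+1}\lesssim\|v\|_m$. With $\omega_i(z)=(z_i-x_i)\chi_0(z)$,
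\[
L(\omega_iv)=(\omega_i\delta_h+\nabla\omega_i\cdot v_u,\ v_p\nabla\omega_i).
\]
The multiplier $\cN$ annihilates the pressure component, so \eqref{eq:E} yields
\begin{equation}\label{eq:mom}
\|(z_i-x_i)\gamma_h\|_{m+1}\lesssim\|\omega_i\delta_h\|_m+\|\delta_h\|_{m-1},\qquad m\le0 .
\end{equation}
The case $m=0$ and the bounds on $v$ give $\|(r+h)\nabla\gamma_h\|\lesssim\ell_hh^{1-d/2}$ and $\|\nabla\gamma_h\|\lesssim h^{-d/2}$. Hence
\begin{equation}\label{eq:zeta}
\|\zeta\|\lesssim h^{1-d/2},\qquad\|(r+h)\zeta\|\lesssim\ell_hh^{2-d/2}.
\end{equation}
For $m=(1-d)/2$ the right side of \eqref{eq:mom} is bounded, as one sees by splitting the Fourier integral as before.

Let $d=2$. Then $\|r\gamma_h\|_{L^4}\lesssim1$, because $H^{1/2}\subset L^4$, and $\|1/r\|_{L^{4/3}(r<r_0)}=Cr_0^{1/2}$. The other three terms in \eqref{eq:split} are $\lesssim1$ in $L^2$. This proves the claim for $d=2$.

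Let $d=3$. Then $\|r\gamma_h\|+\|r\zeta\|+\|R_hf_h\|\lesssim1$. For $F=P(sW\zeta)$, Hardy's inequality and \eqref{eq:zeta} give
\[
\|F\|_{-1}\le C\|(r+h)F\|\lesssim h^{1/2},\qquad\en{R_hF}\lesssim h^{-1/2}.
\]
By \eqref{eq:weight}, $\|rR_hF\|_{L^2(X_3)}\lesssim1$. Thus $\|rG_h\|_{L^2(X_3)}\lesssim1$, and we conclude with $\|1/r\|_{L^2(r<r_0)}=Cr_0^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For $\psi\in C_c^\infty(X_2)$,
\[
b\cdot(Z^\top\psi-\Pi'\psi)(x)=B(G_h,\psi-\Pi'\psi)=s(WG_h,\psi-\Pi'\psi).
\]
Lemma~\ref{lem:L1} gives $\eta\lesssim h^{N+1}$. The transposed scheme has the same interior form after a change of sign of the velocity, so $\eta'\lesssim h^{N+1}$ as well. We conclude from \eqref{eq:red} as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The order $N+1$ cannot be improved in general, because $S_h$ is a piecewise polynomial of degree $N$ in the receiver position.
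\end{remark}

\subsection{Rough wave speeds}

In \cite{WSBG} the wave speed is itself a dG function, and it is perturbed node by node. Such wave speeds violate (A3). The next theorem requires no smoothness of $c$ or of its perturbations, even at the source and the receiver.

\begin{theorem}\label{thm:rough}
In the acoustic setting above, let $\Omega$ be periodic, let $\rho$ be fixed, smooth and positive, and let $0<c_-<c_+$. Consider wave speeds $c+\sum_i\theta_i\tilde c_i$, where $c$ is measurable, $c_-\le c\le c_+$, and $\|\tilde c_i\|_{L^\infty}\le1$. Then at $\theta=0$, for every $\alpha$ and all small $h$,
\[
\sup_{X_0\times Y_0}e_h^\alpha\le C\sigma_h,\qquad\sigma_h=\ell_h^2\,h^{2-d/2},
\]
where $C$ and the bound on $h$ are independent of $c$ and the $\tilde c_i$. In particular, as functionals of the wave speed,
\[
|\cJ_h(c)-\cJ(c)|\le C\sigma_h,\qquad|\cJ_h'(c)\tilde c-\cJ'(c)\tilde c|\le C\sigma_h\|\tilde c\|_{L^\infty}.
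\]
\end{theorem}

\begin{proof}
As before, it suffices to bound the error of the transfer function for complex $c$ within $L^\infty$ distance $\theta_1/|s|$ of a real wave speed with values in $[c_-,c_+]$. We compare with the reference problem that has $W=\diag(1,\rho I)$ and the \emph{same} numbers $\tau_K$. In this proof $R$, $R_h$, $\cG$ and $\cG_h$ refer to the reference problem. All previous estimates hold for it uniformly in $c$, since none uses smoothness of the flux, and $\varepsilon_h\le Ch^{2N+1}$.

\emph{Step 1: the reference pressure.} Let $\Lambda F$ and $\Lambda_hF$ be the pressure components of $R(bF)$ and $R_h(bF)$. Elliptic regularity gives $\|\Lambda F\|_{m+2,\Omega}+\|R(bF)\|_{m+1,\Omega}\lesssim\|F\|_{m,\Omega}$. By \eqref{eq:ZPi}, $\|(R_h-R)w\|\lesssim h\|Rw\|_{1,\Omega}$. In particular,
\begin{equation}\label{eq:op}
\|(R_h-R)(bF)\|\lesssim h\|F\|,
\end{equation}
and the same holds for the transposes.

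Let $p=\Lambda\delta_x\in L^2$ and $p_h=\Lambda_h\delta_h$. We claim that
\begin{equation}\label{eq:pw}
\|(r+h)(p_h-p)\|\lesssim\ell_hh^{2-d/2}.
\end{equation}
First, $\|\delta_h-\delta_x\|_{-2,\Omega}\le Ch^{2-d/2}$ because $N\ge1$, so we may replace $p$ by $\Lambda\delta_h$. Next, subtract $R(b\delta_h)=\gamma_h+Rf_h$ from \eqref{eq:split}. The term $\zeta$ is bounded by \eqref{eq:zeta}, and $\|(R_h-R)f_h\|\lesssim h$. Finally, $\zeta$ has mean zero on each element, so \eqref{eq:op} gives
\[
|(R_h(W\zeta),bF)|\le|(\zeta,WR^\top(bF))|+|(W\zeta,(R_h^\top-R^\top)(bF))|\lesssim h\|\zeta\|\|F\| .
\]
Thus the pressure component of $R_h(sW\zeta)$ is $\lesssim h^{2-d/2}$ in $L^2$, which proves \eqref{eq:pw}.

We combine \eqref{eq:pw} with the pointwise bound from the proof of Theorem~\ref{thm:opt}, applied with larger inner balls. The result is
\begin{equation}\label{eq:pn}
h\|p_h-p\|+\|p_h-p\|_{L^1(\Omega)}+\|p_h-p\|_{L^2(\Omega\setminus X_1)}+\|p_h-p\|_{L^\infty(Y_2)}\lesssim\sigma_h .
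\end{equation}
The function $p$ is $\lesssim1$ in each of these norms. The transposed pressures $\varphi_h^{y'}$ and $\varphi^{y'}$ with pole $y'\in Y_1$ satisfy the analogous bounds in $L^1(\Omega)$, $L^2(\Omega\setminus Y_2)$ and $L^\infty(X_1)$. Splitting $\Omega$ into $X_1$, $Y_2$ and the rest gives
\begin{equation}\label{eq:prod}
\|p_h\varphi_h^{y'}-p\,\varphi^{y'}\|_{L^1(\Omega)}\lesssim\sigma_h\qquad\text{for all }y'\in Y_1 .
\end{equation}

\emph{Step 2: single scattering.} Let $V=s(\kappa-1)$, $p_h^1=\Lambda_h(Vp_h)$ and $p^1=\Lambda(Vp)$. Then $\|p^1\|_{L^\infty}\lesssim1$ and
\begin{equation}\label{eq:p1}
\|p_h^1-p^1\|+\|p_h^1-p^1\|_{L^\infty(Y_1)}\lesssim\sigma_h .
\end{equation}
Indeed, the first term is $\lesssim h\|p_h\|+\|p_h-p\|_{L^1}$, by \eqref{eq:op} and $L^1\subset H^{-2}$. The second is bounded by \eqref{eq:prod}, since $p_h^1(y')=(Vp_h,\varphi_h^{y'})$. Write $\varphi_h=\varphi_h^y$ and $\varphi_h^1=\Lambda_h^\top(V\varphi_h)$, and similarly without $h$. Then $\|\varphi_h^1-\varphi^1\|\lesssim\sigma_h$ in the same way.

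\emph{Step 3: the rough problem.} Let $\Lambda^c$ and $\Lambda_h^c$ be the pressure blocks of the resolvents for the actual wave speed. They are uniformly bounded on $L^2$ by \eqref{eq:coerc}. The resolvent identities $\Lambda_h^c=\Lambda_h-\Lambda_hV\Lambda_h^c=\Lambda_h-\Lambda_h^cV\Lambda_h$ and their continuous versions imply
\[
\Lambda_h^c-\Lambda^c=(1-\Lambda_h^cV)(\Lambda_h-\Lambda)(1-V\Lambda^c),
\]
and this operator has norm $\lesssim h$ on $L^2$. They also give the discrete transfer function
\[
\cG_h^c=\cG_h-(Vp_h,\varphi_h)+(Vp_h^1,\varphi_h)-(Vp_h^1,\varphi_h^1)+(V\Lambda_h^cVp_h^1,\varphi_h^1).
\]
The exact pressure is $p-\Lambda^c(Vp)$. It is continuous away from $x$, and its value $\cG^c$ at $y$ is given by the same formula without the index $h$.

We compare the two formulas term by term. The first terms differ by $\lesssim h^{N+1}$, and the second by $\lesssim\sigma_h$ according to \eqref{eq:prod}. For the third we split $\Omega$ into $Y_1$ and its complement, and use \eqref{eq:p1} and the analogue of \eqref{eq:pn} for $\varphi_h$. The last two need only the $L^2$ bounds. Hence $|\cG_h^c-\cG^c|\lesssim\sigma_h$.
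\end{proof}

\begin{remark}
It follows that a minimizer of $\cJ_h$ over any set of wave speeds with values in $[c_-,c_+]$ minimizes $\cJ$ over that set up to $2C\sigma_h$. No regularization is needed for this, and the wave speeds may oscillate on the scale of the mesh.
\end{remark}

\subsection{Influence of the face terms}

We return to the assumptions of Theorem~\ref{thm:opt}, with $\rho$ fixed and wave speed $c+\theta\tilde c$, where $\tilde c\in C_c^\infty(X_0)$. All quantities are evaluated at $\theta=0$. Let $\lambda_h$ be the discrete adjoint, defined by $\lambda_h(T)=0$ and
\[
-(W\partial_t\lambda_h,v)+a_h(v,\lambda_h)=(S_h-S^{\rm obs})\,b'\cdot v(y)\qquad\text{for all }v\in Q^h .
\]
If the face terms are dropped from the simplified acoustic gradient in \cite[Section~3.2]{WSBG}, what remains, in our variables and sign convention, is
\begin{equation}\label{eq:vol}
d_h^{\rm vol}=-\int_0^T\sum_K\big(\nabla(a\,q_{h,p}),\lambda_{h,u}\big)_K\,dt,\qquad a=2\tilde c/c .
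\end{equation}
This is an elementwise discretization of the continuous gradient. Its error is described by two vectors.

The first depends only on the mesh. Let $\PP_N^\perp(K)$ be the orthogonal complement of $\PP_{N-1}(K)$ in $\PP_N(K)$. A member of this space that vanishes on a face is zero: it is a barycentric coordinate times a polynomial of degree $N-1$, to which it is orthogonal. Hence there is a unique $\beta_K\in\PP_N^\perp(K)^d$ with
\begin{equation}\label{eq:beta}
\int_{\partial K}\beta_K\,\pi=\int_{\partial K}n\,\pi\qquad\text{for all }\pi\in\PP_N^\perp(K).
\end{equation}
Let $\beta_h=\beta_K$ on each $K$. The values of $\beta_K$ do not change when $K$ is dilated. For example, if $N=1$ and $K$ is an equilateral triangle with side $h$ and center $z_K$, then $\beta_K(z)=\sqrt3\,(z-z_K)/h$.

The second vector $\mathbf m\in\R^d$ depends only on the continuous problem:
\[
\mathbf m_i=\int_0^T(S-S^{\rm obs})\,S^{(i)}\,dt ,
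\]
where $S^{(i)}$ is the exact pressure at $y$ generated by a point force $g(t)\delta_x$ in the $i$th coordinate direction.

\begin{theorem}\label{thm:face}
Under the assumptions of this subsection, for fixed $x\in X_0$ and $y\in Y_0$,
\begin{equation}\label{eq:face}
d_h^{\rm vol}=\partial_\theta\cJ-2\rho(x)\,\tilde c(x)\,\beta_h(x)\cdot\mathbf m+o(1)\qquad\text{as }h\to0 .
\end{equation}
Moreover, for every sequence of meshes with $h\to0$ there is $c_1>0$ such that, for almost every $x\in X_0$,
\begin{equation}\label{eq:osc}
\limsup_{h\to0}\beta_h(x)\cdot\xi\ge c_1|\xi|\qquad\text{for all }\xi\in\R^d .
\end{equation}
For these $x$, the sequence $d_h^{\rm vol}$ has no limit whenever $\tilde c(x)\,\mathbf m\ne0$.
\end{theorem}

\begin{proof}
\emph{Step 1: control of the jumps.} Write $G_h=(p_h,u_h)$ and $j_K=p_{h|K}-p_h^\dagger$ on $\partial K$. The jump of $G_h$ on a face is comparable to the sum of the two values $|j_K|$. By \eqref{eq:acform}, for $K\subset X_1$ and $v\in\PP_N(K)^{1+d}$,
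\begin{equation}\label{eq:elem}
(AG_h,v)_K+\int_{\partial K}j_K(\tau_Kv_p-v_u\cdot n)=(b\delta_h-sWG_h,v)_K .
\end{equation}
If $v\in\PP_N^\perp(K)^{1+d}$, the first term vanishes. By the fact quoted from \cite{CGS}, the trace $\tau_Kv_p-v_u\cdot n$ of such a $v$ can be prescribed freely, and it controls $v$ in the maximum norm. This bounds $j_K$, and general $v$ then bound $AG_h$:
\begin{equation}\label{eq:jK}
\|j_K\|_{L^1(\partial K)}+\|\nabla p_h\|_{L^1(K)}\lesssim\|\delta_h\|_{L^1(K)}+\|G_h\|_{L^1(K)} .
\end{equation}
By Lemma~\ref{lem:L1}, the sum of these bounds over $K\subset X_1$ is $\lesssim1$.

\emph{Step 2: comparison with the exact discrete derivative.} Let $G_h'=(\varphi_h,w_h)$ be the transposed discrete Green's function with pole $y$, and let $G'=(\varphi,w)=R^\top f'$ on $X$. The components of $G_h'(z)$ and $G'(z)$ are the transfer functions for sources at $z$, by \eqref{eq:mvp} and \eqref{eq:G}. Proposition~\ref{prop:red} and Lemma~\ref{lem:weight} thus show that $G_h'\to G'$ uniformly on $X_0$, and that $|G_h'|\lesssim1$ there.

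By the definition of the adjoint, $d_h^{\rm vol}=\int_0^T(S_h-S^{\rm obs})S_h^{\rm vol}\,dt$, where $S_h^{\rm vol}$ has the Laplace transform $\hat g\,\cG_h^{\rm vol}$ and
\[
\cG_h^{\rm vol}=-\sum_K(\nabla(ap_h),w_h)_K .
\]
On the other hand, $\partial_\theta\kappa=-a\kappa$, so
\[
\partial_\theta\cG_h=s(a\kappa p_h,\varphi_h)-(\partial_\theta D\,\jump{G_h},\jump{G_h'})_\cF .
\]
Fix $s$. By Step 1, replacing $G_h'$ with the smooth field $G'$ changes both expressions by $o(1)$. Since $s\kappa\varphi=\nabla\cdot w$ in $X$, elementwise integration by parts gives
\begin{equation}\label{eq:diff}
\cG_h^{\rm vol}-\partial_\theta\cG_h=-\sum_K\int_{\partial K}a\,j_K\,w\cdot n+o(1).
\end{equation}
Here we have subtracted the single-valued trace $p_h^\dagger$, whose contributions cancel.

\emph{Step 3: only the source element contributes.} Let $K_x$ be the element of $x$, and let $r_0$ be small. By \eqref{eq:jK} and Lemma~\ref{lem:L1}, the elements $K\ne K_x$ that lie in $\{r<r_0\}$ contribute $\lesssim r_0^{1/2}$ to \eqref{eq:diff}.

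Next apply Proposition~\ref{prop:red} with source balls inside $\{r<r_0/4\}$. It bounds $\en{G_h}$ outside that set uniformly in $h$. Cover $\bar X_0\cap\{r\ge r_0/2\}$ by finitely many small balls and use \eqref{eq:local}. The jumps there are $O(h^{N+1/2})$ in $L^2(\cF)$, hence $O(h^N)$ in $L^1(\cF)$, with constants that depend on $r_0$. Letting $h\to0$ and then $r_0\to0$ shows that all elements other than $K_x$ together contribute $o(1)$.

On $K=K_x$ we may replace $aw$ by $\xi=a(x)w(x)$ at the cost $O(h)$. Choose $v\in\PP_N^\perp(K)^{1+d}$ with $\tau_Kv_p-v_u\cdot n=\xi\cdot n$ on $\partial K$. For $\pi\in\PP_N^\perp(K)$,
\[
\int_{\partial K}\pi\,v_u\cdot n=(\nabla\pi,v_u)_K+(\pi,\nabla\cdot v_u)_K=0 .
\]
Thus $\tau_Kv_p=\beta_K\cdot\xi$ by \eqref{eq:beta}. Now \eqref{eq:elem} and Lemma~\ref{lem:L1} give
\[
\int_{\partial K}j_K\,\xi\cdot n=\tau_K^{-1}\beta_K(x)\cdot\xi+O(h^{1/2}).
\]
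Since $a(x)/\tau_K\to2\rho(x)\tilde c(x)$, we arrive at
\[
\cG_h^{\rm vol}-\partial_\theta\cG_h+2\rho(x)\tilde c(x)\,\beta_h(x)\cdot w(x)\to0 .
\]
All terms are $\lesssim1$, so dominated convergence applies in \eqref{eq:brom}. The function $\hat g\,w_i(x)$ is the transform of $S^{(i)}$. Also $S_h\to S$ and $\partial_\theta\cJ_h\to\partial_\theta\cJ$ by Theorem~\ref{thm:main}. This proves \eqref{eq:face}.

\emph{Step 4: oscillation of $\beta_h$.} Let $\xi$ be a real unit vector, and choose a barycentric coordinate $t$ of $K$ with $\xi\cdot\nabla t\ne0$. Consider the Jacobi polynomial
\[
\pi(t)=\frac{(1-t)^{1-d}}{N!}\,\frac{d^N}{dt^N}\big(t^N(1-t)^{N+d-1}\big).
\]
The slices of $K$ on which $t$ is constant have measure proportional to $(1-t)^{d-1}$, and averaging over them does not raise the degree of a polynomial. Hence $\pi\in\PP_N^\perp(K)$. Integration by parts gives
\[
\int_0^1\pi'(t)(1-t)^{d-1}dt=-1+(-1)^N(d-1)\int_0^1t^N(1-t)^{d-2}dt=-1+(-1)^N\binom{N+d-1}{N}^{-1},
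\]
which is nonzero for $N\ge1$ and $d\ge2$. Therefore $\int_{\partial K}\pi\,\xi\cdot n=\int_K\xi\cdot\nabla\pi\ne0$. So $\beta_K\cdot\xi$ is a nonzero polynomial with mean zero on $K$.

By compactness of the sets of element shapes and of unit vectors, there is $c_1>0$ such that $\beta_K\cdot\xi\ge c_1$ on a subset of $K$ of measure at least $c_1|K|$. Fix $\xi$, and consider the set of points of $X_0$ at which $\beta_h\cdot\xi<c_1$ for all meshes beyond a given index. This set has no point of density, so it has measure zero. We take the union over all indices and over a countable dense set of unit vectors. As $\beta_h$ is uniformly bounded, \eqref{eq:osc} holds outside this null set. Applying \eqref{eq:osc} to $\pm\mathbf m$ proves the last claim.
\end{proof}

\begin{remark}
The vector $\mathbf m$ vanishes when the data are matched exactly. If some $S^{(i)}$ is nonzero on $(0,T)$, it vanishes only for data in a proper affine subspace of $L^2(0,T)$.
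\end{remark}

\begin{remark}
The failure depends on which form of the continuous gradient is discretized. Step 2 shows that $\int_0^T(a\kappa\,\partial_tq_{h,p},\lambda_{h,p})\,dt$ does converge for the directions $\tilde c$ considered here. This expression and \eqref{eq:vol} are equal for the differential equation, but their discretizations differ by a quantity of order one.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under assumptions (A1)--(A5), the semidiscrete upwind dG method needs no smoothing of interior point sources or receivers. The error of a seismogram is controlled by the pointwise errors for smooth solutions at the two points and by the error for smooth data. Discretely exact derivatives of every order inherit the resulting rates. For acoustic pressure data on simplices, the local errors have the optimal order $N+1$, and on periodic domains with smooth density convergence is uniform over all wave speeds between two positive bounds. At an acoustic point source, the face terms identified in \cite{WSBG} remain of order one under refinement, and the gradient obtained by dropping them generally does not converge. Receivers on a free surface and the optimal order at every position for elastic waves remain to be analyzed.

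\end{document}
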